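# Error Bounds and a Vavasis–Ye Theorem for Conic Problems with Blockwise Relative Accuracy

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Hoffman's error bound and the Vavasis–Ye complexity theorem are extended from the nonnegative orthant to products of convex cones. The linear equations are kept exact. The conic conditions on each block are required to hold to an accuracy $\varepsilon$ relative to the size of that block, which for a half-line means exactly. We first show that every consistent system has a global Lipschitzian bound on the distance to such points. Its constant depends only on $\varepsilon$, the number of cones other than half-lines, and a condition number $\chi$ of the constraint matrix. We then consider cones given by separation oracles, each sharing with its dual a known ball of radius $\rho$ about a unit vector. Whenever the primal and dual problems are feasible, a real-number algorithm satisfies the optimality conditions to blockwise accuracy $\varepsilon$ in a number of operations polynomial in the dimension and $\log(\chi/\rho\varepsilon)$. This bound is independent of the right-hand side and the cost, and Slater's condition is not needed. For linear programs the output is exactly optimal.

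**Key words:** Error bound, conic programming, condition number, real-number complexity.

**AMS subject classification:** 90C25, 90C31, 90C60.

## 1 Introduction

Two basic estimates in linear programming involve only the constraint matrix. One is Hoffman's lemma [5], which bounds the distance to the feasible set by a multiple of the constraint violation, with one constant for all consistent right-hand sides. The other is due to Tardos [13] and, for real data, to Vavasis and Ye [15]. It bounds the number of operations needed to solve a linear program exactly, whatever the right-hand side and the cost.

Zhang [16] connected the two by estimating Hoffman's constant through the Vavasis–Ye condition number; see also [10]. Dadush, Natura and Végh [4] later derived the complexity theorem from such error bounds. Dadush, Huiberts, Natura and Végh [3] made it invariant under column scaling.

Much less is known for other cones. The global Lipschitzian bounds of [16] need either a strictly feasible recession direction, or Slater's condition and a bounded feasible set. In the latter case the constant varies with the right-hand side. Without regularity one generally obtains Hölderian or weaker bounds on bounded sets [12, 6, 8]. The available algorithms reach an accuracy measured against the problem as a whole [1, 7], or have running times governed by a condition measure of the whole system [11, 9]. Blockwise measures for homogeneous systems were studied in [2]. To our knowledge, no complexity theorem for general cones contains that of Vavasis and Ye as a special case.

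We study the primal-dual pair

$$\text{(P)}\ \ \min\{c^Tx \mid x\in(b+\mathcal L)\cap\mathcal K\},\qquad \text{(D)}\ \ \min\{b^Ts\mid s\in(c+\mathcal L^\perp)\cap\mathcal K^*\}.$$

Here $\mathcal L$ is a subspace of $\Re^n=E_1\times\dots\times E_N$, and $\mathcal K=\mathcal K_1\times\dots\times\mathcal K_N$ with closed convex cones $\mathcal K_i\subseteq E_i$. The feasible set of (P) is denoted by $\mathcal F$. Optimal solutions may fail to exist even if both problems are feasible, so some tolerance is necessary. We give each block a tolerance on its own scale.

**Definition 1.1** *Let $0<\varepsilon\le 1/2$ and put*

$$\mathcal F_\varepsilon=\{x\in b+\mathcal L\mid \operatorname{dist}(x_i,\mathcal K_i)\le\varepsilon\|x_i\|\text{ for all }i\}.$$

*A pair $(x,s)$ is an $\varepsilon$-solution if $x\in\mathcal F_\varepsilon$, $s\in c+\mathcal L^\perp$, and for all $i$*

$$\operatorname{dist}(s_i,\mathcal K_i^*)\le\varepsilon\|s_i\|,\qquad |x_i^Ts_i|\le\varepsilon\|x_i\|\|s_i\|.$$

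If $\mathcal K_i=\Re_+$, these conditions read $x_i\ge0$, $s_i\ge0$, $x_is_i=0$. Thus an $\varepsilon$-solution of a linear program is an exact optimal pair. In general, every $y\in\mathcal F$ satisfies

$$c^Tx-c^Ty=s^T(x-y)\le\varepsilon\sum_{i:\,y_i\ne x_i}\|s_i\|(\|x_i\|+\|y_i\|).$$

So each group of blocks is nearly optimal on its own scale, however small it is compared with the others.

The definition can also be read as a backward error. Normalize nonzero $x_i,s_i$ to unit length and let $x^\circ,s^\circ$ be their projections onto $\mathcal K_i,\mathcal K_i^*$. Let $x^\circ-s^\circ=x'-s'$ be the Moreau decomposition, and put $d=x^\circ-x'=s^\circ-s'$. Then

$$3\varepsilon\ge x^{\circ T}s^\circ=\|d\|^2+x^{\circ T}s'+s^{\circ T}x'\ge\|d\|^2.$$

Hence relative changes of at most $3\sqrt\varepsilon$ in each block produce an exactly complementary pair in $\mathcal K\times\mathcal K^*$.

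In Section 2 we prove a Hoffman bound for $\operatorname{dist}(z,\mathcal F_\varepsilon)$, assuming only $\mathcal F\neq\emptyset$. Section 3 contains the main result, Theorem 3.1. For cones given by separation oracles and interior balls, it computes an $\varepsilon$-solution of any feasible pair (P), (D) within an operation bound independent of $b$ and $c$. Section 4 concludes the paper.

All vector norms are Euclidean, and matrix norms are the induced ones. For a set $J$ of block indices, $x_J$ is the corresponding subvector and $E_J$ the corresponding coordinate subspace. We write

$$\mathcal L_J=\{x_J\mid x\in\mathcal L\},\qquad \mathcal L^J=\{x_J\mid x\in\mathcal L\cap E_J\},$$

so that $(\mathcal L_J)^\perp=(\mathcal L^\perp)^J$. An *operation* is an arithmetic operation, a square root or a comparison of real numbers. Subspaces are given by bases.

## 2 Error bounds for products of cones

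We use the block version of a known description of the Vavasis–Ye condition number; see [3].

**Definition 2.1** *The number $\chi(\mathcal L)$ is the least $\chi\ge1$ with the following property. For every $J$ and every $u\in\mathcal L_J$, the shortest $x\in\mathcal L$ with $x_J=u$ satisfies*

$$\|x\|\le\chi\|u\|. \tag{2.1}$$

*We call $x$ the lift of $u$.*

This number is finite and does not involve the cones.

**Lemma 2.1** *We have $\chi(\mathcal L^\perp)=\chi(\mathcal L)$, $\chi(\mathcal L_J)\le\chi(\mathcal L)$ and $\chi(\mathcal L^J)\le\chi(\mathcal L)$. If $\mathcal L$ is the null space or the row space of a matrix $A$ of full row rank, then*

$$\chi(\mathcal L)\le\bar\chi(A):=\sup\{\|A^T(ADA^T)^{-1}AD\|\mid D\text{ positive diagonal}\}.$$

**Proof.** Let $I$ be the complement of $J$. The subspace $\mathcal L$ is the orthogonal sum of $\mathcal L\cap E_I$, $\mathcal L\cap E_J$ and a subspace

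$$\{(Gu,u)\mid u\in U\}, \tag{2.2}$$

where $G$ is a linear bijection from $U\subseteq E_J$ onto $V\subseteq E_I$. The best constant $\chi\ge1$ in (2.1) for this $J$ is $(1+\|G\|^2)^{1/2}$. For $\mathcal L^\perp$ the third summand is $\{(v,-G^Tv)\mid v\in V\}$, so lifting from $I$ has the same constant. This proves the first claim. The second follows by restricting lifts, and the third follows from the first two.

For the last claim let $\mathcal L$ be the row space and $u\in\mathcal L_J$. The minimizer of $\|x_J-u\|^2+\mu\|x_I\|^2$ over $\mathcal L$ has norm at most $\bar\chi(A)\|u\|$. Any cluster point as $\mu\downarrow0$ has $x_J=u$. □

For an integer matrix, $\log\bar\chi(A)$ is polynomial in the encoding length of $A$ [15].

The next lemma is known [16, 10]. We include its short proof.

**Lemma 2.2** *If $\mathcal K=\Re^N_+$ and $\mathcal F\ne\emptyset$, then $\operatorname{dist}(z,\mathcal F)\le\chi(\mathcal L)\operatorname{dist}(z,\mathcal K)$ for all $z\in b+\mathcal L$.*

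**Proof.** The projection $x$ of $z$ onto $\mathcal F$ satisfies $x-z\in\mu+\mathcal L^\perp$ for some $\mu\ge0$ with $\mu^Tx=0$. Choose $\mu$ with minimal support $S$. Then $(\mathcal L^\perp)^S=\{0\}$, since otherwise the support could be reduced. So $\mu_S\in\mathcal L_S$. Its lift $y$ gives

$$\|\mu\|^2=(x-z)^Ty\le\chi(\mathcal L)\|\mu\|\|x-z\|.$$

Combine this with $\|x-z\|^2=-z^T\mu\le\operatorname{dist}(z,\mathcal K)\|\mu\|$. □

As in [16], the constraint violation is $v(z)=\operatorname{dist}(z,b+\mathcal L)+\operatorname{dist}(z,\mathcal K)$.

**Theorem 2.1** *Suppose that $k$ of the $\mathcal K_i$ are arbitrary closed convex cones and the others equal $\Re_+$. Let $\chi\ge\chi(\mathcal L)$. For every $b$ with $\mathcal F\ne\emptyset$ and every $z\in\Re^n$,*

$$\operatorname{dist}(z,\mathcal F_\varepsilon)\le 2\chi\left(16\sqrt k\,\chi^3/\varepsilon\right)^k v(z),$$

*where the power is 1 if $k=0$.*

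**Proof.** Put $\kappa_0=\chi$ and $\kappa_k=16\sqrt k\,\chi^3\kappa_{k-1}/\varepsilon$. After projecting onto $b+\mathcal L$, it suffices to show that $\operatorname{dist}(z,\mathcal F_\varepsilon)\le\kappa_kv$ for $z\in b+\mathcal L$, where $v=\operatorname{dist}(z,\mathcal K)>0$. We use induction on $k$, starting from Lemma 2.2.

Let $Q$ index the $k$ general cones and $I$ the half-lines. Put $d=\chi\kappa_{k-1}v\ge v$ and $\tau=3d/\varepsilon$. Take $x^*\in\mathcal F$ and let $z(t)=z+t(x^*-z)$. Fix $t$ as the first value in $[0,1]$ at which $\|z_i(t)\|\ge\tau$ for some $i\in Q$, or as $1$ if there is none. Then $\|z_Q(t)-z_Q\|\le2\sqrt k\,\tau$. The lift $w$ of this difference has $\|w\|\le2\chi\sqrt k\,\tau$.

Let $z^-\ge0$ be the negative part of $z_I$. The polyhedron

$$\mathcal P=\{y\in b+\mathcal L\mid y_Q=z_Q(t),\ y_I\ge-(1-t)z^-\}$$

contains $z(t)$, and all its points satisfy $\operatorname{dist}(y,\mathcal K)\le(1-t)v$. Apply Lemma 2.2 to the subspace $\mathcal L^I$ and the point $(z+w)_I+(1-t)z^-$. This gives $y\in\mathcal P$ with

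$$\|y-z\|\le\|w\|+\chi(v+\|w\|)\le5\chi^2\sqrt k\,\tau.$$

If $t=1$, then $y\in\mathcal F$ and we are done.

Otherwise $\|y_i\|\ge\tau$ for some $i\in Q$. Let $J$ contain all the other indices. The system $(b_J+\mathcal L_J)\cap\mathcal K_J$ contains $x_J^*$. By induction and Lemma 2.1, a correction in $\mathcal L_J$ of length at most $\kappa_{k-1}v$ makes $y_J$ satisfy the conditions of $\mathcal F_\varepsilon$ on $J$. Adding its lift to $y$ gives $x\in b+\mathcal L$ with $\|x-y\|\le d$. On the remaining block,

$$\operatorname{dist}(x_i,\mathcal K_i)\le v+d\le\varepsilon(\tau-d)\le\varepsilon\|x_i\|.$$

Thus $x\in\mathcal F_\varepsilon$ and $\|x-z\|\le d+5\chi^2\sqrt k\,\tau\le\kappa_kv$. □

The order $\varepsilon^{-k}$ cannot be improved. Take $\varepsilon\le1/10$ and $k$ blocks $(u_i,w_i)\in\Re^2$, each with the cone generated by $(1,\varepsilon)$ and $(\varepsilon,-1)$. Impose $w_1=1$ and $w_{i+1}=u_i$. Then $\mathcal F\ne\emptyset$, $\chi(\mathcal L)\le\sqrt2$ and $v(0)=1$. On $\mathcal F_\varepsilon$, the inequality $w_i>0$ forces $u_i\ge w_i/(3\varepsilon)$. Hence $\operatorname{dist}(0,\mathcal F_\varepsilon)\ge(3\varepsilon)^{-k}$.

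The algorithm needs a constructive version of the case $z=0$ that almost preserves the direction of every block. Call $x'$ an *$\eta$-copy* of $x$ if there are numbers $\alpha_i\ge0$ with

$$\|x_i'-\alpha_ix_i\|\le\eta\|\alpha_ix_i\|\quad\text{for all }i.$$

For $0<\eta\le1$ and $\chi\ge1$ put

$$H=3N^{3/2}\chi/\eta,\qquad C=2\sqrt N\,H^N. \tag{2.3}$$

**Lemma 2.3** *Let $\chi\ge\chi(\mathcal L)$. From any $x\in b+\mathcal L$ one can compute, using at most $N$ lifts, an $\eta$-copy $x'\in b+\mathcal L$ with $\|x'\|\le C\operatorname{dist}(0,b+\mathcal L)$.*

**Proof.** Take $b\in\mathcal L^\perp$. If $b=0$, let $x'=0$. Otherwise order the blocks so that $m_j=\|x_j\|$ is nondecreasing. Put $a_0=\|b\|$ and $a_j=\max(m_j,\|b\|)$.

Subtract from $x-b$ the lift of its first $j-1$ blocks, and call the result $g^j$. Then $g^j\in\mathcal L$, $g_i^j=0$ for $i<j$, and

$$\|x_i-g_i^j\|\le3\chi\sqrt N\,a_{j-1}\quad\text{for }i\ge j.$$

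Define $\alpha_0=1$ and $\alpha_j=\alpha_{j-1}\min(1,Ha_{j-1}/m_j)$, the minimum being 1 if $m_j=0$. The sequence $\alpha_jm_j$ is nondecreasing, and $\alpha_ja_j\le H\alpha_{j-1}a_{j-1}$. Let

$$x'=x-\sum_j(\alpha_{j-1}-\alpha_j)g^j\in b+\mathcal L.$$

Then

$$x_i'-\alpha_ix_i=\sum_{j\le i}(\alpha_{j-1}-\alpha_j)(x_i-g_i^j).$$

For a nonzero term we have $H\alpha_{j-1}a_{j-1}=\alpha_jm_j\le\alpha_im_i$, so its norm is at most $\eta\alpha_im_i/N$. Thus $x'$ is an $\eta$-copy. Finally $\|x_i'\|\le2\alpha_im_i\le2H^N\|b\|$. □

## 3 Complexity and the condition number

In this section the cones are accessed as follows.

**Assumption 1** *Each $\mathcal K_i$ has an exact separation oracle. We are given $0<\rho\le1$ and unit vectors $e_i$ such that the ball of radius $\rho$ about $e_i$ lies in $\mathcal K_i\cap\mathcal K_i^*$.*

Such balls exist for all pointed solid cones. One may take $\rho=1$ for $\Re_+$, $\rho=1/\sqrt2$ for second order cones, and $\rho=1/\sqrt m$ for positive semidefinite matrices of order $m$. The assumption implies $e_i^Tx\ge\rho\|x\|$ on $\mathcal K_i\cup\mathcal K_i^*$.

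The algorithm has two nested recursions. The inner one satisfies the dual equations exactly and the primal equations approximately. The outer one removes the primal error. This arrangement comes from Tardos [13] and Dadush, Natura and Végh [4]. Their proximity theorems are polyhedral, and Lemma 2.3 will take their place. A further difficulty is that enlarging a cone shrinks its dual. We therefore enlarge $\mathcal K$ and $\mathcal K^*$ separately, and show in Lemma 3.2 that a convex problem still produces the required pairs.

For a *level* $0\le t\le1$, let $T_t$ act on block $i$ as $I+te_ie_i^T$. Put $\mathcal K(t)=T_t^{-1}\mathcal K$, $\mathcal K^*(t)=T_t^{-1}\mathcal K^*$ and

$$\Gamma(t)=\{(x,s)\in\mathcal K(t)\times\mathcal K^*(t)\mid x_i^Ts_i\le t\|x_i\|\|s_i\|\text{ for all }i\}.$$

On $\mathcal K(t)$ and $\mathcal K^*(t)$ we have $(1+t)e_i^Tx_i\ge\rho\|T_tx_i\|$, and so

$$e_i^Tx_i\ge\rho\|x_i\|/2. \tag{3.1}$$

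It follows that all three sets increase with $t$. Fix

$$\theta=\varepsilon/(36N^2),\qquad \eta=\theta\rho^2/4.$$

All levels below are understood to be at most 1.

**Lemma 3.1** *If $(x,s)\in\Gamma(t)$ and one of $x,s$ is replaced by an $\eta$-copy, the new pair lies in $\Gamma(t+\theta)$.*

**Proof.** Multiplying a block of $x$ or $s$ by a nonnegative number preserves $\Gamma(t)$. By symmetry it remains to consider $\|x_i'-x_i\|\le\eta\|x_i\|$. Write

$$T_{t+\theta}x_i'=T_tx_i+\left[\theta(e_i^Tx_i)e_i+T_{t+\theta}(x_i'-x_i)\right].$$

The last term has norm at most $2\eta\|x_i\|\le\rho\theta e_i^Tx_i$ by (3.1), so the bracket lies in $\mathcal K_i$. Also

$$x_i'^Ts_i\le\frac{t+\eta}{1-\eta}\|x_i'\|\|s_i\|\le(t+\theta)\|x_i'\|\|s_i\|.\qquad\square$$

From now on $\chi\ge1$ is a number supplied to the algorithm, and $C$ is given by (2.3). Each computed lift is tested against (2.1), and the algorithm *fails* if the test is violated. The conclusion of Lemma 2.3 holds whenever its lifts pass this test.

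A *subproblem* consists of $r\le N$ of the cones, a subspace $\mathcal M$ on those blocks, and vectors $b,c$. The symbols $\mathcal K$ and $\Gamma$ then refer to those blocks, while all constants keep their values. We put

$$\beta=\operatorname{dist}(0,b+\mathcal M),\qquad\gamma=\operatorname{dist}(0,c+\mathcal M^\perp).$$

The subproblem is *$t$-consistent* if $\chi(\mathcal M)\le\chi$, $b+\mathcal M$ meets $\mathcal K(t)$, and $c+\mathcal M^\perp$ meets $\mathcal K^*(t)$.

The procedures in Lemmas 3.2, 3.4 and 3.5 receive a subproblem and a level $t$. We say that a procedure *delivers* an output if it always either returns that output or fails, and never fails on a $t$-consistent subproblem.

**Lemma 3.2** *For $0<\delta<1$, there is a procedure delivering $(x,s)\in\Gamma(t+3\theta)$ with*

$$\operatorname{dist}(x,b+\mathcal M)\le\delta\beta,\qquad\operatorname{dist}(s,c+\mathcal M^\perp)\le\delta\gamma. \tag{3.2}$$

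*It uses $O(n^4\log(C/\delta))$ operations and $O(n^2\log(C/\delta))$ calls to each oracle.*

**Proof.** Take $b\in\mathcal M^\perp$ and $c\in\mathcal M$, and normalize each to unit length unless it is zero. We shall make both distances at most $\delta$. Multiplying $x$ by $\beta$ and $s$ by $\gamma$ then gives (3.2).

Put $u=t+\theta$, $R=2C/\rho$, $e=(e_i)_i$, and

$$\mathcal X=\{x\in\mathcal K(u)\mid x+Re\in T_u\mathcal K\}.$$

This is a product of closed convex sets $\mathcal X_i$. Since $T_u^{-1}(x+Re)=T_u^{-1}x+Re/(1+u)$, it contains every point of $\mathcal K(u)$ whose blocks have norm at most $C$. Also $\mathcal X+T_u\mathcal K\subseteq\mathcal X$, because $T_u\mathcal K\subseteq\mathcal K$.

Let $\Pi$ be the orthogonal projector onto $\mathcal M$. Put $B=8\sqrt N C^2/\rho$ and $\lambda=\delta^2/(4B)$. The function

$$q(x)=c^Tx+\frac\lambda2\|\Pi x\|^2+\frac1{2\lambda}\|x-\Pi x-b\|^2$$

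is $\lambda$-strongly convex, with a $1/\lambda$-Lipschitz gradient. Let $\bar x$ minimize $q$ over $\mathcal X$, and let $\bar s=\nabla q(\bar x)$. Then $\bar s_i^T(w-\bar x_i)\ge0$ for all $w\in\mathcal X_i$. Taking $w=0$ gives $\bar x_i^T\bar s_i\le0$. Taking $w\in\bar x_i+T_u\mathcal K_i$ gives $T_u\bar s_i\in\mathcal K_i^*$. Hence $(\bar x,\bar s)\in\Gamma(u)$. With $p=\Pi\bar x$ and $y=\bar s-\Pi\bar s$ we have

$$\bar x=b+p+\lambda y,\qquad\bar s=c+y+\lambda p.$$

Suppose that the subproblem is $t$-consistent. Lemmas 2.3 and 3.1 give points $x^0\in(b+\mathcal M)\cap\mathcal K(u)$ and $s^0\in(c+\mathcal M^\perp)\cap\mathcal K^*(u)$ of norm at most $C$. Then $\bar s^T(\bar x-x^0)\le0$ and $s^{0T}(\bar x+Re)\ge0$. Therefore

$$\begin{aligned}R\sqrt NC+C^2&\ge(\bar s-s^0)^T(\bar x-x^0)\\&=\lambda p^T(p-x^0)+\lambda y^T(y-s^0)\\&\ge\tfrac\lambda2(\|p\|^2+\|y\|^2)-C^2.\end{aligned}$$

Thus $\lambda(\|p\|^2+\|y\|^2)\le B$, which yields

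$$\lambda\|y\|\le\delta/2,\qquad\lambda\|p\|\le\delta/2,\qquad\|\bar x\|\le3B/\delta. \tag{3.3}$$

We now describe the computation. Put $\zeta=\delta/(4\sqrt N)$ and $\xi=\eta\zeta/2$. Minimize $q$ over $\mathcal X\cap\{\|x\|\le4B/\delta\}$ to objective accuracy $\lambda^3\xi^2/2$. The result $\tilde x$ is within $\lambda\xi$ of the minimizer over this set. Fail unless $\|\tilde x\|\le4B/\delta-1$. If this test is passed, the ball constraint is inactive at the minimizer. Then $\tilde x$ and $\tilde s=\nabla q(\tilde x)$ are within $\xi$ of $\bar x$ and $\bar s$.

Set to zero all blocks of $\tilde x$ and $\tilde s$ of norm less than $\zeta$. The resulting $x,s$ are $\eta$-copies of $\bar x,\bar s$, each within $\delta/2$ of its original. By Lemma 3.1, $(x,s)\in\Gamma(t+3\theta)$. Fail unless both distances to the affine sets are at most $\delta$. By (3.3), a $t$-consistent subproblem passes all tests.

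For the minimization we use the ellipsoid method [1, Section 5.2]. Suppose a convex set lies in a known ball of radius $R_1$ and contains a ball of radius $R_0$, and a convex objective varies by at most $W$ on the larger ball. The method finds a feasible point of objective accuracy $a$ in $O(n^2\log(2+WR_1/aR_0))$ steps. Each step takes one separation, one evaluation of the objective and its gradient, and $O(n^2)$ operations. Our set contains the ball of radius $\rho$ about $e$. Since $N,1/\rho,1/\eta\le C$, the logarithm is $O(\log(C/\delta))$. □

The next lemma identifies blocks that are large enough to absorb all later corrections. Put

$$\Delta=5\chi\sqrt N\,C/\eta,\qquad\delta_0=\Delta^{-N}/(2\sqrt N).$$

**Lemma 3.3** *Suppose that $\beta>0$ and $\operatorname{dist}(x,b+\mathcal M)\le\delta_0\beta$. One can partition the blocks into $I\ne\emptyset$ and $J$ with the following property. From any $y\in b_J+\mathcal M_J$ one can compute an $\eta$-copy of $(x_I,y)$ in $b+\mathcal M$, unless a lift fails. No lift fails if $\chi(\mathcal M)\le\chi$.*

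**Proof.** Let $\tau_j=\delta_0\beta\Delta^j$. The largest block of $x$ has norm at least $\beta/(2\sqrt N)=\tau_N$. Hence one of the $N$ intervals $(\tau_j,\tau_{j+1})$, $0\le j<N$, contains no block norm. Call it $(\tau,\Delta\tau)$. Let $J$ index the blocks of norm at most $\tau$, and $I$ the others.

The projection $\hat x$ of $x$ onto $b+\mathcal M$ satisfies $\|\hat x-x\|\le\tau$ and $\|\hat x_J\|\le2\sqrt N\tau$. Lemma 2.3, applied in $\mathcal M_J$, turns $y$ into an $\eta$-copy $y'\in b_J+\mathcal M_J$ with $\|y'\|\le2\sqrt NC\tau$. Add the lift of $y'-\hat x_J$ to $\hat x$. The result $x'$ lies in $b+\mathcal M$ and equals $y'$ on $J$. For $i\in I$,

$$\|x_i'-x_i\|\le\tau+4\chi\sqrt NC\tau\le\eta\Delta\tau\le\eta\|x_i\|.\qquad\square$$

**Lemma 3.4** *For $0<\delta<1$, there is a procedure delivering $(x,s)\in\Gamma(t+5r\theta)$ with*

$$s\in c+\mathcal M^\perp,\qquad\operatorname{dist}(x,b+\mathcal M)\le\delta\beta.$$

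*It calls Lemma 3.2 at most $r$ times, with tolerances at least $\min(\delta_0,\delta(4C)^{-r})$.*

**Proof.** We use induction on $r$, the case $r=0$ being empty. Call Lemma 3.2 with tolerance $\min(\delta_0,\delta/2)$ to obtain $(x,s)$. If $\gamma=0$, return this pair.

Otherwise apply Lemma 2.3 to $x$ within $x+\mathcal M$, and rename the result $x$. Now

$$(x,s)\in\Gamma(t+4\theta),\qquad\|x\|\le2C\beta,\qquad\operatorname{dist}(x,b+\mathcal M)\le\delta\beta/2.$$

Apply Lemma 3.3 to $s$ and $c+\mathcal M^\perp$, obtaining $I$ and $J$. Consider the subproblem on $J$ with affine sets

$$x_J+\mathcal M^J\quad\text{and}\quad c_J+(\mathcal M^\perp)_J.$$

Their direction spaces are orthogonal complements. The first set contains $x_J$, and the second contains the restriction of every point of $c+\mathcal M^\perp$. By Lemma 2.1, this subproblem is $(t+4\theta)$-consistent if the given one is $t$-consistent.

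Solve it recursively at level $t+4\theta$ with tolerance $\delta/(4C)$, obtaining $(x',s')$. Since $\|x_J\|\le2C\beta$, the point $x'$ is within $\delta\beta/2$ of $x_J+\mathcal M^J$. Hence $(x_I,x')$ is within $\delta\beta$ of $b+\mathcal M$. The pair formed by $(x_I,x')$ and $(s_I,s')$ lies in $\Gamma(t+(5r-1)\theta)$. Finally, use Lemma 3.3 to replace $(s_I,s')$ by an $\eta$-copy in $c+\mathcal M^\perp$. This raises the level by $\theta$. □

**Lemma 3.5** *There is a procedure delivering $(x,s)\in\Gamma(t+6r^2\theta)$ with $x\in b+\mathcal M$ and $s\in c+\mathcal M^\perp$. It calls Lemma 3.2 at most $r(r+1)/2$ times, with tolerances at least $\delta_0(4C)^{-N}$.*

**Proof.** Again use induction on $r$. Call Lemma 3.4 with tolerance $\delta_0$ to obtain $(x,s)$. If $\beta=0$, return this pair. Otherwise apply Lemma 3.3 to $x$, and consider the subproblem on $J$ with affine sets

$$b_J+\mathcal M_J\quad\text{and}\quad s_J+(\mathcal M^\perp)^J.$$

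As above, it is $(t+5r\theta)$-consistent if the given subproblem is $t$-consistent. Solve it recursively at that level, obtaining $(x',s')$. Then $(s_I,s')\in c+\mathcal M^\perp$. Replace $(x_I,x')$ by an $\eta$-copy in $b+\mathcal M$. The level has risen by at most $(5r+6(r-1)^2+1)\theta\le6r^2\theta$. □

We can now prove the main result.

**Theorem 3.1** *Suppose that Assumption 1 holds. Let $0<\varepsilon\le1/2$, let a bound $\chi\ge\chi(\mathcal L)$ be given, and put $\Lambda=\log(N\chi/\rho\varepsilon)$. There is a deterministic algorithm which, for arbitrary $b,c\in\Re^n$, either returns an $\varepsilon$-solution or correctly names one of (P), (D) as infeasible. It uses*

$$O(n^4N^4\Lambda)\ \text{operations and}\ O(n^2N^4\Lambda)\ \text{calls to each oracle.}$$

*If (P) and (D) are feasible, then no bound on $\chi(\mathcal L)$ need be given, and the same estimates hold with $\chi=\chi(\mathcal L)$.*

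**Proof.** Run Lemma 3.5 at level 0 on the data $(b,0)$, and then on $(0,c)$. A failure in the first run proves (P) infeasible, and a failure in the second proves (D) infeasible. If neither fails, their outputs show that the original problem is $6N^2\theta$-consistent. A third run at that level returns $x\in b+\mathcal L$ and $s\in c+\mathcal L^\perp$ with $(x,s)\in\Gamma(t)$, where $t=12N^2\theta=\varepsilon/3$.

Since $T_tx_i\in\mathcal K_i$, we have $\operatorname{dist}(x_i,\mathcal K_i)\le t\|x_i\|$, and likewise for $s_i$. The inequality $(T_tx_i)^TT_ts_i\ge0$ gives $x_i^Ts_i\ge-3t\|x_i\|\|s_i\|$. Thus $(x,s)$ is an $\varepsilon$-solution.

We have $\log C=O(N\Lambda)$ and $\log\Delta=O(N\Lambda)$. Hence each of the $O(N^2)$ calls to Lemma 3.2 has $\log(C/\delta)=O(N^2\Lambda)$. The remaining linear algebra takes $O(N^3n^3)$ operations. This proves the estimates.

If both problems are feasible and no bound is known, start with $\chi=N/\rho\varepsilon$ and square $\chi$ after each failure. Any returned pair is an $\varepsilon$-solution, and no failure occurs once $\chi\ge\chi(\mathcal L)$. The bounds for successive attempts grow geometrically, so the last one dominates. □

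Suppose that $\mathcal K$ has a computable $\nu$-self-concordant barrier. Then the minimization in Lemma 3.2, written in epigraph form, has a barrier with parameter $2\nu+O(1)$. The path-following method of [7, Chapter 3] may replace the ellipsoid method, for a total of $O(\sqrt\nu\,N^4(\Lambda+\log\nu))$ Newton steps.

A blockwise form of Slater's condition makes the primal output exactly feasible. This condition allows zero blocks and places no restriction on the relative sizes of the others. Every feasible linear program satisfies it with $\sigma=1$.

**Corollary 3.1** *Suppose that Assumption 1 holds and (D) is feasible. Let $0<\sigma\le1$ be given. Suppose that some $x^0\in b+\mathcal L$ has the ball of radius $\sigma\|x_i^0\|$ about $x_i^0$ inside $\mathcal K_i$ for all $i$. Then an $\varepsilon$-solution with $x\in\mathcal F$ can be computed within the bounds of Theorem 3.1, with $\Lambda=\log(N\chi(\mathcal L)/\rho\varepsilon\sigma)$.*

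**Proof.** Let $\tau=\min(\sigma,\varepsilon/2)$. Apply Theorem 3.1 to the cones $T_\tau\mathcal K_i$ with accuracy $\varepsilon'=\tau\rho^2/4$. They satisfy Assumption 1 with radius $\rho/2$. Both problems remain feasible, because $T_\tau^{-1}x^0\in\mathcal K$ and the dual cones have grown.

The returned $x_i$ is within $\varepsilon'\|x_i\|$ of some $T_\tau w=w+\tau(e_i^Tw)e_i$ with $w\in\mathcal K_i$. Here $\|w\|\ge\|x_i\|/4$. The ball of radius $\tau\rho^2\|w\|$ about $T_\tau w$ lies in $\mathcal K_i$, so $x_i\in\mathcal K_i$. Finally $\operatorname{dist}(s_i,\mathcal K_i^*)\le(\varepsilon'+\tau)\|s_i\|\le\varepsilon\|s_i\|$. □

Let $D$ multiply block $i$ by $d_i>0$. The map $(x,s)\mapsto(Dx,D^{-1}s)$ preserves the cones and takes $\varepsilon$-solutions to $\varepsilon$-solutions of the rescaled problem. Following [3], put $\chi^*(\mathcal L)=\inf_D\chi(D\mathcal L)$.

**Theorem 3.2** *A block scaling $D$ with $\chi(D\mathcal L)\le\chi^*(\mathcal L)^N$ can be computed in $O(N^3n^3)$ operations. Consequently, in Theorem 3.1 one may replace $\chi(\mathcal L)$ by $\chi^*(\mathcal L)^N$.*

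**Proof.** We choose the $d_i$ one at a time and build a forest on the indices. Let $I$ be the set already treated, and $J$ its complement. If $\mathcal L=\mathcal L_I\times\mathcal L_J$, start a new tree at any $j\in J$ with $d_j=1$.

Otherwise order $I$ and $J$, and put $f(S)=\dim\mathcal L_S$. By telescoping,

$$0<f(I)+f(J)-f(I\cup J)=\sum_{i\in I,\,j\in J}\big[f(S\cup\{i\})+f(S\cup\{j\})-f(S)-f(S\cup\{i,j\})\big].$$

In each term, $S$ consists of the predecessors of $i$ in $I$ and of $j$ in $J$. Choose a positive term. Then $\mathcal W=\{(x_i,x_j)\mid x\in\mathcal L,\ x_S=0\}$ is not a product. Its decomposition (2.2) therefore has a nonzero map $G$ from a subspace of $E_i$ to one of $E_j$. Take $u\ne0$ in the domain of $G$ and put $g=\|Gu\|/\|u\|$. Set $d_j=d_i/g$ and join $j$ to $i$. The whole construction needs $O(N^3)$ rank computations.

Let $D'$ be any block scaling and $\chi'=\chi(D'\mathcal L)$. Scaling by $D'$ multiplies $G$ by $d_j'/d_i'$. By Lemma 2.1 and its proof, the scaled map and its inverse have norm at most $\chi'$. Thus $gd_j'/d_i'\in[1/\chi',\chi']$. It follows that the ratios $d_i'/d_i$ within one tree differ by a factor of at most $(\chi')^{N-1}$.

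The subspace $\mathcal L$ is the product of its restrictions to the trees, so lifts may be taken in each tree separately. Definition 2.1 now gives $\chi(D\mathcal L)\le(\chi')^{N-1}\chi'$. Take the infimum over $D'$. □

As an example, consider minimizing $\sum_iw_i\|u_i\|$ subject to a consistent system $\sum_iA_iu_i=h$, with arbitrary weights $w_i>0$. Use one second order cone for each term. For small $\varepsilon$, Theorem 3.1 gives an exactly feasible $u$ and a multiplier $y$ such that, for every $i$,

$$\|A_i^Ty\|\le(1+O(\varepsilon))w_i,\qquad y^TA_iu_i\ge(1-O(\varepsilon))w_i\|u_i\|.$$

The operation bound involves neither the weights nor $h$. For flows with values in $\Re^d$ on a graph with $N$ arcs, lifts can be taken one coordinate at a time. Total unimodularity and the formula $\bar\chi(A)=\max_B\|A_B^{-1}A\|$ over bases $B$ [14] then give $\chi(\mathcal L)\le N$. In this case the bound is polynomial in $N$, $d$ and $\log(1/\varepsilon)$ alone.

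## 4 Conclusions

When accuracy is measured relative to each block, the link between Hoffman's lemma and the Vavasis–Ye condition number extends to products of convex cones. Consistency alone gives a global Lipschitzian bound on the distance to $\mathcal F_\varepsilon$, with the optimal order in $\varepsilon$. Under Assumption 1, feasibility of (P) and (D) suffices to compute an $\varepsilon$-solution within an operation bound independent of $b$ and $c$.

For half-lines this recovers the theorems of [15] and [3], with larger polynomial factors. For a single cone the accuracy is the usual normwise relative one, so the gain concerns problems with several blocks. We do not claim that an $\varepsilon$-solution is close to an exact solution, which may not exist. The bounds count real-number operations and oracle calls, and we have not analyzed bit complexity. It remains open whether the precision of $O(N^2\Lambda)$ digits in each auxiliary problem can be reduced to $O(N\Lambda)$.

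## References

[1] A. Ben-Tal and A. Nemirovski, *Lectures on Modern Convex Optimization*, SIAM, Philadelphia, 2001.

[2] D. Cheung, F. Cucker and J. Peña, A condition number for multifold conic systems, *SIAM Journal on Optimization* 19 (2008) 261-280.

[3] D. Dadush, S. Huiberts, B. Natura and L.A. Végh, A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix, *Mathematical Programming* 204 (2024) 135-206.

[4] D. Dadush, B. Natura and L.A. Végh, Revisiting Tardos's framework for linear programming: faster exact solutions using approximate solvers, *Proc. 61st IEEE Symposium on Foundations of Computer Science* (2020) 931-942.

[5] A.J. Hoffman, On approximate solutions of systems of linear inequalities, *Journal of Research of the National Bureau of Standards* 49 (1952) 263-265.

[6] B.F. Lourenço, Amenable cones: error bounds without constraint qualifications, *Mathematical Programming* 186 (2021) 1-48.

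[7] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[8] M. Nishijima, G. Li and B.F. Lourenço, Radial-type error bounds for semidefinite feasibility problems without strict feasibility: qualitative estimates and asymptotic tightness, arXiv:2608.09013, 2026.

[9] J. Peña and N. Soheili, Solving conic systems via projection and rescaling, *Mathematical Programming* 166 (2017) 87-111.

[10] J.F. Peña, J.C. Vera and L.F. Zuluaga, Equivalence and invariance of the chi and Hoffman constants of a matrix, arXiv:1905.06366, 2019.

[11] J. Renegar, Linear programming, complexity theory and elementary functional analysis, *Mathematical Programming* 70 (1995) 279-351.

[12] J.F. Sturm, Error bounds for linear matrix inequalities, *SIAM Journal on Optimization* 10 (2000) 1228-1248.

[13] É. Tardos, A strongly polynomial algorithm to solve combinatorial linear programs, *Operations Research* 34 (1986) 250-256.

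[14] M.J. Todd, L. Tunçel and Y. Ye, Characterizations, bounds, and probabilistic analysis of two complexity measures for linear programming problems, *Mathematical Programming* 90 (2001) 59-69.

[15] S.A. Vavasis and Y. Ye, A primal-dual interior point method whose running time depends only on the constraint matrix, *Mathematical Programming* 74 (1996) 79-120.

[16] S. Zhang, Global error bounds for convex conic problems, *SIAM Journal on Optimization* 10 (2000) 836-851.
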